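\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\PSD}[1]{\mathcal{S}^{#1}_+}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\face}{\mathrel{\unlhd}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Aut}{Aut}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

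\title{Universal amenability constants: a dichotomy for homogeneous cones
and rank-one generated hyperbolicity cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A closed convex cone is \emph{amenable} if, on the span of each face, the distance to the face is at most a constant times the distance to the cone. Louren\c{c}o proved that for a symmetric cone one constant serves all faces, and asked whether this holds for every amenable cone, or at least for every projectionally exposed cone. We answer both questions in the negative. In fact, we show that a pointed cone that is homogeneous, or is a rank-one generated hyperbolicity cone, has such a universal constant \emph{only if it is symmetric}. For every other cone in these two classes, an error bound that holds on the unit ball for all faces at once is no better than the square root of the residual. The square root is attained by a five-dimensional cone. For some cones, including the doubly nonnegative cones of order at least three, no such error bound tends to zero with the residual.

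\noindent\textbf{Keywords:} error bounds, amenable cones, symmetric cones, homogeneous cones, hyperbolicity cones, projectional exposedness.
\end{abstract}

\section{Introduction}
Let $\K$ be a closed convex cone in a Euclidean space $\E$. Each face $\F\face\K$ is the solution set of the conic feasibility problem
\begin{equation}\label{eq:feas}
\text{find}\quad x\in\K\cap\spn\F .\tag{Feas$_\F$}
\end{equation}
Louren\c{c}o \cite{Lou21} calls $\K$ \emph{amenable} if all these problems have Lipschitzian error bounds, that is, if for every face $\F$ there is $\kappa>0$ with
\begin{equation}\label{eq:am}
\dist(x,\F)\le\kappa\dist(x,\K),\qquad\forall x\in\spn\F .
\end{equation}
This inequality is what allows his error bounds to pass from $\K$ to the face found by facial reduction. That face depends on the data of the problem at hand, so we would like $\kappa$ to depend on $\K$ alone. A number $\kappa$ for which \eqref{eq:am} holds for all faces is called a \emph{universal constant}.

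Symmetric cones have the universal constant $1$ with respect to the trace inner product \cite[Proposition~33]{Lou21}. Remark~10 of \cite{Lou21} notes that polyhedral cones and strictly convex cones also have universal constants. It leaves open whether every projectionally exposed cone has one, and whether every amenable cone does.

The qualitative theory has since moved well beyond symmetric cones. Louren\c{c}o, Roshchina and Saunderson proved that spectrahedral cones, and hence homogeneous cones, are amenable \cite{LRS22}. They then proved the same for all hyperbolicity cones \cite{LRS24}. Gouveia, Ito and Louren\c{c}o \cite{GIL25} showed that homogeneous cones are projectionally exposed. These results give one constant for each face. We will see that they cannot be made uniform, and that the failure persists if we settle for any H\"older exponent above $1/2$.

To make this precise, we define the \emph{uniform modulus} of $\K$ for $\epsilon>0$ by
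\[
\omega_\K(\epsilon)=\sup\{\dist(x,\F)\mid \F\face\K,\ x\in\spn\F,\ \norm{x}\le1,\ \dist(x,\K)\le\epsilon\}.
\]
This is the best error bound that is valid on the unit ball for all the problems \eqref{eq:feas} simultaneously. By scaling, $\kappa$ is a universal constant if and only if $\omega_\K(\epsilon)\le\kappa\epsilon$ for all $\epsilon>0$.

We consider two generalizations of symmetric cones. The first is the class of homogeneous cones. The second is the class of \emph{rank-one generated} (ROG) hyperbolicity cones of Ito and Louren\c{c}o \cite{IL23}. It contains every spectrahedral cone whose extreme rays have rank one, such as the positive semidefinite matrices with a chordal sparsity pattern \cite{AHMR88}. Neither class contains the other, see \cite{GIL24,GIL25}. Our main result is the following.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\K$ be a pointed closed convex cone that is homogeneous or is a ROG hyperbolicity cone. The following are equivalent.
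\begin{enumerate}[label=$(\roman*)$]
\item $\K$ is a symmetric cone, with respect to some inner product.
\item For every face $\F$ there is a linear projection $P_\F$ with $P_\F(\K)=\F$, and these can be chosen so that $\sup_\F\norm{P_\F}<\infty$.
\item $\K$ has a universal constant.
\item $\liminf_{\epsilon\downarrow0}\omega_\K(\epsilon)/\sqrt\epsilon=0$.
\end{enumerate}
In particular, if $\K$ is not symmetric, there is $c>0$ such that $\omega_\K(\epsilon)\ge c\sqrt\epsilon$ for all small $\epsilon>0$.
\end{theorem}

Some hypothesis on $\K$ is necessary. For example, the cone over a square is a hyperbolicity cone that has a universal constant and is not symmetric.

\subsection{The contributions of this paper}
\begin{enumerate}
\item We prove the square-root lower bound for every nonsymmetric homogeneous cone (Theorem~\ref{thm:hom} and Lemma~\ref{lem:tang}). Since these cones are projectionally exposed, both questions in \cite[Remark~10]{Lou21} have a negative answer.
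\item We prove the same bound for every nonsymmetric ROG hyperbolicity cone (Theorem~\ref{thm:rog}). No group action is given here, and we have to construct one from the error bound. The proof also shows that a ROG hyperbolicity cone is symmetric if and only if its faces of rank two cannot be arbitrarily thin (Corollary~\ref{cor:fat}).
\item We show that the exponent $1/2$ in Theorem~\ref{thm:main} is sharp in both classes (Proposition~\ref{prop:sharp}), and that $\omega_\K(\epsilon)$ need not even tend to zero (Proposition~\ref{prop:none}). We also determine which sparse positive semidefinite cones and which doubly nonnegative cones have universal constants (Corollary~\ref{cor:sparse} and Proposition~\ref{prop:dnn}).
\end{enumerate}

The implications $(i)\Rightarrow(ii)\Rightarrow(iii)$ come from \cite{Lou21}, and our contribution is $(iv)\Rightarrow(i)$. The closest earlier work is \cite{GIL25}, which also discusses the requirement that the projections onto the faces be \emph{orthogonal}. That requirement gives $\kappa=1$, and we claim no novelty for this special case. The topological part of Section~\ref{sec:rog} is in the tradition of the theory of compact projective planes \cite{Sal95} and of the work of Labardini-Fragoso, Neumann-Coto and Takane \cite{LNT12} on convex bodies with modular face lattices. In those settings coplanar lines meet by assumption, whereas we must deduce this from a metric hypothesis.

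Section~\ref{sec:prel} collects the known results that we use. Section~\ref{sec:hom} introduces the obstruction behind our lower bounds and finds it in homogeneous cones. Section~\ref{sec:rog} treats ROG cones and completes the proof of Theorem~\ref{thm:main}. Examples are in Section~\ref{sec:ex} and open problems are in Section~\ref{sec:conc}.

\section{Preliminaries}\label{sec:prel}
\subsection{Basic definitions and assumptions}
We write $\ri C$, $\cl C$ and $\spn C$ for the relative interior, closure and linear span of $C$. The cone of $n\times n$ positive semidefinite matrices is $\PSD{n}$, and matrices carry the Frobenius norm. Limits of subspaces are taken in the Grassmannian.

\begin{assumption}
The cone $\K$ is closed, convex and pointed, and $\E=\spn\K\ne\{0\}$.
\end{assumption}

The linear bijections of $\E$ that map $\K$ onto itself form a Lie group $\Aut(\K)$. The cone is \emph{homogeneous} if this group is transitive on $\ri\K$. It is \emph{symmetric} if, in addition, it is self-dual for some inner product. A linear functional $z$ \emph{exposes} a face $\F$ if $z\ge0$ on $\K$ and $\F=\K\cap\ker z$. The cone is \emph{projectionally exposed} if each face is the image of $\K$ under an idempotent linear map.

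If $\G\face\K$, then the faces of $\G$ are faces of $\K$ and $\dist(\cdot,\K)\le\dist(\cdot,\G)$. Therefore
\begin{equation}\label{eq:mono}
\omega_\K\ge\omega_\G .
\end{equation}

\subsection{Homogeneous cones}
Let $n_1,\dots,n_r$ be positive integers. For $1\le i<j\le r$, let $\V_{ji}$ be a space of real $n_j\times n_i$ matrices and put $d_{ji}=\dim\V_{ji}$. We impose the following conditions.
\begin{enumerate}[label=(V\arabic*)]
\item If $i<j<l$, $B\in\V_{lj}$ and $C\in\V_{ji}$, then $BC\in\V_{li}$.
\item If $i<j<l$, $A\in\V_{li}$ and $C\in\V_{ji}$, then $AC^\top\in\V_{lj}$.
\item If $C\in\V_{ji}$, then $CC^\top=|C|^2I$ for some number $|C|\ge0$.
\end{enumerate}
Let $\Z$ be the space of symmetric block matrices $X$ with $X_{ii}\in\R I_{n_i}$ and $X_{ji}\in\V_{ji}$ for $i<j$. Let $\Z_+$ be the cone of positive semidefinite matrices in $\Z$.

\begin{theorem}[Ishi \cite{Ish06}, see also {\cite[Section~3.2]{GI14}}]\label{thm:ishi}
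If $T$ is block lower triangular, with $T_{ii}$ a positive multiple of $I_{n_i}$ and $T_{ji}\in\V_{ji}$, then $X\mapsto TXT^\top$ belongs to $\Aut(\Z_+)$. These maps act transitively on $\ri\Z_+$. Every homogeneous cone is linearly isomorphic to a cone of the form $\Z_+$.
\end{theorem}

The spaces $\V_{ji}$ are the off-diagonal components in Vinberg's normal decomposition. We need one direction of his criterion for self-duality.

\begin{theorem}[Vinberg \cite{Vin65}, see also \cite{KN05}]\label{thm:vin}
If the numbers $d_{ji}$, $1\le i<j\le r$, are all equal, then $\Z_+$ is a symmetric cone.
\end{theorem}

\subsection{Hyperbolicity cones}
A homogeneous polynomial $p$ of degree $r$ on $\E$ is \emph{hyperbolic} along $e$ if $p(e)>0$ and $t\mapsto p(te-x)$ has only real roots for every $x\in\E$. These roots $\lambda_1(x),\dots,\lambda_r(x)$ are the \emph{eigenvalues} of $x$, and $\rank x$ is the number of nonzero ones. The \emph{hyperbolicity cone} is the closed convex cone $\Lambda=\{x\mid\lambda_{\min}(x)\ge0\}$. Its interior is $\{x\mid\lambda_{\min}(x)>0\}$. The rank of a face is the largest rank of its elements. A pointed hyperbolicity cone is \emph{ROG} if its extreme rays have rank one.

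\begin{proposition}\label{prop:hyp}
The following hold.
\begin{enumerate}[label=$(\roman*)$]
\item The polynomial $p$ is hyperbolic along every $u\in\ri\Lambda$. Neither $\Lambda$ nor the ranks of its elements change if $e$ is replaced by $u$.
\item The subspace $\Lambda\cap-\Lambda$ is the set of elements of rank zero, and $p$ is invariant under translation by it.
\item Every face of $\Lambda$ is exposed.
\item The rank is subadditive on $\Lambda$. An element $x$ of a face $\F$ lies in $\ri\F$ if and only if $\rank x=\rank\F$. In particular, the rank is strictly increasing on faces.
\item If $\Lambda$ is ROG, then a face of rank $k\ge1$ is a ROG hyperbolicity cone for a polynomial of degree $k$ on its span.
\end{enumerate}
\end{proposition}
For $(i)$--$(iii)$ see \cite{Ga59,Ren06}, and for $(iv)$ and $(v)$ see \cite[Propositions~2.4, 3.6 and 3.7]{IL23}. When $\Lambda$ is pointed, $(ii)$ and $(iv)$ show that each of its rank-one elements spans an extreme ray.

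Since $p(e+tx)=p(e)\prod_i(1+t\lambda_i(x))$, the condition $\rank x\le k$ is given by polynomial equations. It is therefore preserved under limits, and it holds on the whole span of a face of rank $k$. The same identity shows that $\tr x=\sum_i\lambda_i(x)$ is linear and that $\sum_i\lambda_i(x)^2$ is a quadratic form. This form is positive definite when $\Lambda$ is pointed, see \cite{BGLS01}.

\subsection{Topological tools}\label{sec:top}
Cohomology is taken with coefficients in $\mathbb{Z}/2$. We use invariance of domain and the following standard facts, see \cite{Sp66} for the first two and \cite[Chapter~9]{BCR98} for the semialgebraic statements.
\begin{enumerate}[label=(T\arabic*)]
\item (Vietoris--Begle.) A continuous surjection between compact metric spaces whose fibers are contractible induces an isomorphism in \v{C}ech cohomology. Compact semialgebraic sets are triangulable, so for them this is the usual cohomology.
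\item Let $Y$ be a compact connected $n$-manifold without boundary, where $n\ge1$, and let $y\in Y$. The Poincar\'e polynomials satisfy $P_Y(t)=P_{Y\setminus\{y\}}(t)+t^n$ and, by Poincar\'e duality, $P_Y(t)=t^nP_Y(1/t)$.
\item (Local conic structure.) If $Y$ is compact and semialgebraic and $y\in Y$, then $\{u\in Y\mid\norm{u-y}\ge\eta\}$ is a deformation retract of $Y\setminus\{y\}$ for all small $\eta>0$.
\item A semialgebraic map $Y\to Y'$ with $Y\ne\emptyset$ has a fiber of dimension at least $\dim Y-\dim Y'$.
\end{enumerate}

\section{Tangential limits and homogeneous cones}\label{sec:hom}
\subsection{Tangential limits}
An error bound that is uniform over the faces passes to limits of their spans. We therefore look for a limit that touches $\K$ tangentially.

\begin{definition}\label{def:tang}
A subspace $V$ is a \emph{tangential limit} of $\K$ if the following hold.
\begin{enumerate}[label=$(\alph*)$]
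\item $V=\lim_k\spn\F_k$, where each $\F_k$ is the smallest face containing some pair of distinct extreme rays.
\item There are $x\in\K\cap V$ and $w\in V\setminus\spn(\K\cap V)$ such that $\dist(x+tw,\K)=O(t^2)$ as $t\to0$.
\end{enumerate}
\end{definition}
The existence of a tangential limit does not depend on the norm and is invariant under linear isomorphisms.

\begin{lemma}\label{lem:tang}
If $\K$ has a tangential limit, then there is $c>0$ such that $\omega_\K(\epsilon)\ge c\sqrt\epsilon$ for all small $\epsilon>0$.
\end{lemma}
\begin{proof}
Let $v\in V$ satisfy $\norm v<1$ and $\dist(v,\K)<\epsilon$. Choose $v_k\in\spn\F_k$ with $v_k\to v$. For large $k$ there is $y_k\in\F_k$ with $\norm{v_k-y_k}\le\omega_\K(\epsilon)$. The sequence $(y_k)$ is bounded and its cluster points lie in $\K\cap V$. Hence $\dist(v,\K\cap V)\le\omega_\K(\epsilon)$.

Scale $x$ and $w$ by a common factor so that $\norm x<1$. Choose $C$ with $\dist(x+tw,\K)<Ct^2$ for all small $t>0$. For all small $t>0$ we obtain
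\[
\omega_\K(Ct^2)\ge\dist(x+tw,\K\cap V)\ge t\,\dist(w,\spn(\K\cap V)),
\]
and the last distance is positive.
\end{proof}

\subsection{Homogeneous cones}
\begin{theorem}\label{thm:hom}
A homogeneous cone that has no tangential limit is symmetric.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:ishi}, we may assume that $\K=\Z_+$. Let $E_i\in\Z$ have the identity in block $(i,i)$ and zeros elsewhere. Suppose that $W\in\Z$ is supported on the off-diagonal blocks of the $i$th block row and column. Since
\[
\begin{pmatrix}I&tD\\ tD^\top&t^2D^\top D\end{pmatrix}\succeq0
\]
for every matrix $D$, the matrix $E_i+tW+t^2\norm W^2I$ lies in $\K$. Thus
\begin{equation}\label{eq:quad}
\dist(E_i+tW,\K)=O(t^2).
\end{equation}

\emph{Step 1: a family of limits.} Fix $i<j<l$. Let $\Z'$ consist of the elements of $\Z$ supported on the blocks with both indices in $\{i,j\}$. We write them as $X=(\alpha,\beta,C)$, where $X_{ii}=\alpha I$, $X_{jj}=\beta I$ and $X_{ji}=C$. The face $\K\cap\Z'$ spans $\Z'$ and has $E_i+E_j$ in its relative interior. So it is the smallest face containing the extreme rays $\R_+E_i$ and $\R_+E_j$.

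Take $A\in\V_{li}$ with $A\neq0$, and any $B\in\V_{lj}$. Let $T_s$ be the identity matrix with $sA$ and $sB$ inserted in the blocks $(l,i)$ and $(l,j)$. For $X\in\Z'$ we have
\[
T_sXT_s^\top=X+sM(X)+s^2\mu(X)E_l .
\]
Here $M(X)$ is the symmetric matrix with
\[
M(X)_{li}=\alpha A+BC,\qquad M(X)_{lj}=AC^\top+\beta B,
\]
and with all other blocks on or below the diagonal equal to zero. The linear functional $\mu$ is given by $\mu(X)I=M(X)_{li}A^\top+M(X)_{lj}B^\top$. In particular, $\ker M\subseteq\ker\mu$ and $\mu(E_i)=|A|^2>0$.

Form a basis of $\Z'$ from $E_i$, a basis of a complement of $\ker M$ in $\ker\mu$, and a basis of $\ker M$. Apply $X\mapsto T_sXT_s^\top$ and divide the three groups by $s^2$, $s$ and $1$, respectively. As $s\to\infty$, the resulting vectors have linearly independent limits. Therefore $T_s\Z'T_s^\top$ converges to
\[
V=\R E_l\oplus M(\ker\mu)\oplus\ker M .
\]
By Theorem~\ref{thm:ishi}, $V$ satisfies item $(a)$ of Definition~\ref{def:tang}. By hypothesis, it cannot satisfy item $(b)$.

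\emph{Step 2: if $A\ne0$ and $B\ne0$, then $A\in B\V_{ji}$ and $B\in A\V_{ji}^\top$.} Suppose that $M$ is injective. Then all diagonal blocks except the $l$th vanish on $V$, so $\K\cap V=\R_+E_l$. Since $\dim\ker\mu=d_{ji}+1$, there is a nonzero $W\in M(\ker\mu)$. By \eqref{eq:quad}, item $(b)$ holds with $x=E_l$ and $w=W$, a contradiction.

So there is a nonzero $(\alpha,\beta,C)\in\ker M$. We must have $C\ne0$, since otherwise $\alpha=\beta=0$. Multiplying $\alpha A+BC=0$ on the right by $C^\top$ gives $\alpha AC^\top=-|C|^2B\ne0$. Hence $\alpha\ne0$, and these two equations prove the claim.

\emph{Step 3: if $A\ne0$, then $C\mapsto AC^\top$ is injective on $\V_{ji}$.} Take $B=0$, so that $\ker M=\{(0,\beta,C)\mid AC^\top=0\}$. Then $E_j\in V$ and the block $(i,i)$ vanishes on $V$. Consequently, the block $(j,i)$ vanishes on $\spn(\K\cap V)$. If $AC^\top=0$ for some $C\neq0$, then \eqref{eq:quad} shows that item $(b)$ holds with $x=E_j$ and $w=(0,0,C)$, a contradiction.

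\emph{Step 4: comparison of dimensions.} Suppose that $d_{lj}>0$ and fix a nonzero $B\in\V_{lj}$. The map $C\mapsto BC$ from $\V_{ji}$ to $\V_{li}$ is injective because $BCC^\top=|C|^2B$, and it is surjective by Step~2. Similarly, if $A\in\V_{li}$ is nonzero, then $C\mapsto AC^\top$ is a bijection from $\V_{ji}$ to $\V_{lj}$ by Steps~2 and~3. We obtain
\[
d_{lj}>0\ \Rightarrow\ d_{li}=d_{ji},\qquad\qquad d_{li}>0\ \Rightarrow\ d_{lj}=d_{ji}.
\]
It follows that if two of $d_{ji},d_{li},d_{lj}$ are positive, then all three are equal.

Join $i$ and $j$ by an edge when $d_{ji}>0$. We have shown that this graph is a disjoint union of cliques, and that $d_{ji}$ is constant on the edges of each clique. Accordingly, $\K$ is a direct product of cones to which Theorem~\ref{thm:vin} applies. Hence $\K$ is symmetric.
\end{proof}

\section{Rank-one generated hyperbolicity cones}\label{sec:rog}
In this section we prove the following result.

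\begin{theorem}\label{thm:rog}
A ROG hyperbolicity cone that has no tangential limit is symmetric.
\end{theorem}

We view the extreme rays and the faces of rank two as the points and lines of a geometry. The hypothesis will say that the lines are round spheres whose diameters are bounded below. From this we deduce that the points form a manifold, and then that every line meets every face of rank $r-1$. This incidence property yields enough automorphisms to apply Theorem~\ref{thm:hom}.

A cone of degree one is a half-line, and we are free to choose the norm. So we may work under the following assumption.

\begin{assumption}
In Sections~\ref{sec:lines}--\ref{sec:aut}, $\K$ is a ROG hyperbolicity cone for a polynomial $p$ of degree $r\ge2$, and $\norm x^2=\sum_i\lambda_i(x)^2$.
\end{assumption}

\subsection{Points and lines}\label{sec:lines}
The set of \emph{points} is the compact semialgebraic set
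\[
\X=\{x\in\K\mid\rank x=1,\ \tr x=1\}=\{x\in\K\mid\tr x=\norm x=1\}.
\]
A \emph{flat} is a set $\X\cap\F$ with $\F\face\K$. It generates $\F$ as a convex cone, and its rank is defined to be $\rank\F$. Flats of rank two and three are \emph{lines} and \emph{planes}. We write $A\vee x$ for the smallest flat containing a flat $A$ and a point $x$. Proposition~\ref{prop:hyp}$(iv)$ gives
\[
\rank(A\vee x)=\rank A+1\qquad\text{if }x\notin A .
\]
This is the matroid structure of \cite{Br11}. In particular, two distinct points lie on a unique line, and a flat containing two points of a line contains that line. Also, the rank of a flat is the number of steps in any maximal chain of flats leading to it from the empty flat. So ranks do not change when we replace $\K$ by a face.

From the definitions of the trace and the norm,
\begin{equation}\label{eq:lor}
v\in\K\iff\tr v\ge\norm v,\qquad\text{whenever }\rank v\le2 .
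\end{equation}
Thus a face of rank two is a second-order cone, and a line $\ell$ is a Euclidean sphere in the affine space $\{v\in\spn\ell\mid\tr v=1\}$. Its dimension is $\dim\spn\ell-2$. It has two points if this number is zero, and it is infinite and connected otherwise. The center $o_\ell$ is the point of least norm in that affine space. So, if $\rho_\ell$ is the radius, then
\begin{equation}\label{eq:center}
\norm{o_\ell}^2=1-\rho_\ell^2,\qquad\langle o_\ell,v\rangle=\norm{o_\ell}^2\tr v,\quad\forall v\in\spn\ell .
\end{equation}

\begin{definition}
The cone $\K$ is \emph{fat} if there is $\delta>0$ such that every line has diameter at least $\delta$.
\end{definition}
Radial projection between two compact bases of $\K$ is bi-Lipschitz. Fatness is therefore independent of the choices of $p$, $e$ and the norm, and it is inherited by faces. Whenever $\K$ is fat, $\delta$ denotes a constant as in the definition.

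\begin{lemma}\label{lem:fat}
The cone $\K$ is fat if and only if it has no tangential limit.
\end{lemma}
\begin{proof}
The subspaces in item $(a)$ of Definition~\ref{def:tang} are the limits $V=\lim\spn\ell_k$, where the $\ell_k$ are lines. All elements of such a $V$ have rank at most two. Passing to a subsequence, we may assume that $o_{\ell_k}\to o\in\K\cap V$. Note that $\tr o=1$.

If $\K$ is fat, then $\norm o<1$ by \eqref{eq:center}. By \eqref{eq:lor}, $\K$ contains a neighborhood of $o$ in $V$. Hence $\spn(\K\cap V)=V$, and $V$ is not a tangential limit.

If $\K$ is not fat, we can choose the lines so that $\rho_{\ell_k}\to0$. By \eqref{eq:center}, $\norm o=1$ and $\tr v=\langle o,v\rangle$ on $V$. So \eqref{eq:lor} gives $\K\cap V=\R_+o$. Since $\dim V\ge2$, there is a unit vector $w\in V$ orthogonal to $o$. For $t\ne0$, the two nonzero eigenvalues of $o+tw$ have sum $1$ and product $-t^2/2$. The larger is at least $1$, so the smaller is at least $-t^2/2$. Therefore $o+tw+(t^2/2)e\in\K$, and $V$ is a tangential limit.
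\end{proof}

\begin{lemma}\label{lem:limit}
Suppose that $\K$ is fat. Every sequence of lines has a subsequence, of constant dimension $m$, that converges in the Hausdorff metric to a Euclidean $m$-sphere of positive radius. This sphere is contained in a line.
\end{lemma}
\begin{proof}
Pass to a subsequence along which the dimensions are constant and the spans, centers and radii converge. The limit is an $m$-sphere $S\subseteq\X$ of diameter at least $\delta$, and all elements of $\spn S$ have rank at most two. The smallest face containing the center of $S$ contains $S$, so its rank is exactly two.
\end{proof}

The next lemma is in the spirit of Federer's theory of sets of positive reach \cite{Fe59}. We give a direct proof.

\begin{lemma}\label{lem:manifold}
If $\K$ is fat, then every point of $\X$ has a neighborhood in $\X$ that is homeomorphic to an open Euclidean ball, possibly of dimension zero.
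\end{lemma}
\begin{proof}
Let $\mathcal C$ be the family of Euclidean circles of radius at least $\delta/2$ that are contained in $\X$. This family is compact. Two distinct points at distance less than $\delta$ lie on an infinite line, and hence on a circle in $\mathcal C$. For $a\in\X$, let $T_a$ consist of $0$ and all vectors tangent at $a$ to a circle in $\mathcal C$. The formula for the distance from a point of a circle to a tangent line gives
\begin{equation}\label{eq:chord}
\dist(b-a,T_a)\le\norm{b-a}^2/\delta,\qquad\forall a,b\in\X .
\end{equation}
(If $\norm{b-a}\ge\delta$, this holds because $0\in T_a$.)

We claim that $T_a$ is a subspace. It is closed under scalar multiplication. Given distinct $v,v'\in T_a$, take curves $b(s)=a+sv+O(s^2)$ and $b'(s)=a+sv'+O(s^2)$ in $\X$. For small $s>0$, the points $b(s)$ and $b'(s)$ lie on a circle in $\mathcal C$. The chord between them makes an angle $O(s)$ with the tangent at $b(s)$. So any limit of these circles as $s\downarrow0$ is tangent to $v-v'$ at $a$, which proves the claim.

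Next, we show that
\begin{equation}\label{eq:tangent}
\dist(v,T_b)\le6\norm{a-b}\norm v/\delta,\qquad\forall a,b\in\X,\ v\in T_a .
\end{equation}
We may assume that $\norm v=1$ and $s=\norm{a-b}>0$. Travel an arc length $s$ from $a$ in the direction $v$, along a circle in $\mathcal C$. The endpoint $a'$ satisfies $\norm{a'-a-sv}\le s^2/\delta$ and $\norm{a'-b}\le2s$. Now write $sv=(a'-b)-(a-b)-(a'-a-sv)$. By \eqref{eq:chord}, $\dist(sv,T_b)\le(4+1+1)s^2/\delta$, as required.

Fix $a\in\X$, and put $\eta=\delta/16$ and $U=\{b\in\X\mid\norm{b-a}\le\eta\}$. Let $P$ be the orthogonal projection onto $T_a$. For $b\in U$, \eqref{eq:tangent} shows that the orthogonal projections $T_a\to T_b$ and $T_b\to T_a$ are both injective. Hence $P(T_b)=T_a$. For $b,b'\in U$, we project $b'-b$ onto $T_b$ and use \eqref{eq:chord} and \eqref{eq:tangent} to get
\[
\dist(b'-b,T_a)\le(2\eta+6\eta)\norm{b'-b}/\delta=\norm{b'-b}/2 .
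\]
So $g(b)=P(b-a)$ satisfies $\norm{g(b')-g(b)}\ge\norm{b'-b}/2$ on $U$, and $g$ is a homeomorphism of $U$ onto its image.

It remains to show that this image contains every $u\in T_a$ with $\norm u<\eta/4$. Let $b$ minimize $\norm{g(b)-u}$ over $U$. Comparing with $a$ gives $\norm{g(b)}\le2\norm u$, so $\norm{b-a}<\eta$. Differentiating along the circles through $b$, we find that $g(b)-u$ is orthogonal to $P(T_b)=T_a$. Therefore $g(b)=u$.
\end{proof}

\subsection{Projection from a point}
Tangent cones of hyperbolicity cones are known to be hyperbolicity cones, see Kummer \cite[Theorem~5.9]{Ku21}. We need the rank-one case, with some additional information.

\begin{lemma}\label{lem:proj}
Suppose that $\K$ is fat and $x\in\X$. Let $T=\cl(\K+\R x)$ and $N=T\cap-T$, and let $\pi:\E\to\E/N$ be the quotient map.
\begin{enumerate}[label=$(\roman*)$]
\item We have $p(v+sx)=p(v)+sq(v)$ for all $v$ and $s$, where $q$ is a polynomial invariant under translation by $N$.
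\item $\K/x:=\pi(\K)$ is a ROG hyperbolicity cone of degree $r-1$. Write $\X/x$ for its set of points. Normalizing $\pi(y)$ to have trace one defines a continuous semialgebraic surjection $f_x:\X\setminus\{x\}\to\X/x$.
\item The map $B\mapsto\{x\}\cup f_x^{-1}(B)$ is a bijection from the flats of $\K/x$ to the flats of $\K$ containing $x$, and it raises the rank by one. In particular, the points of $\K/x$ correspond to the lines through $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:hyp}$(i)$, the function $s\mapsto p(u+sy)$ is affine for all $u\in\ri\K$ and $y\in\X$. So the second directional derivative $D_y^2p$ vanishes identically for all $y\in\X$. This gives the identity in $(i)$ with $q=D_xp$, and $q(e)=p(e)>0$.

For $v\in\E$, the polynomials $t\mapsto-s^{-1}p(te-v-sx)$ converge to $t\mapsto q(te-v)$ as $s\to+\infty$. Thus $r-1$ eigenvalues of $v+sx$ converge to the roots of the latter polynomial. The remaining eigenvalue tends to $+\infty$, because the trace does. It follows that $q$ is hyperbolic along $e$, and that the least eigenvalue of $v$ with respect to $q$ is $\lim_{s\to+\infty}\lambda_{\min}(v+sx)$. Hence $\K+\R x$ lies between the hyperbolicity cone of $q$ and its interior, so that cone is $T$. By Proposition~\ref{prop:hyp}$(ii)$, $q$ descends to $\E/N$, where its hyperbolicity cone is the pointed cone $\pi(T)=\cl\pi(\K)$. This proves $(i)$.

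Let $z$ expose a face that contains $x$. Then $z\ge0$ on $T$, so $z$ vanishes on $N$ and factors through $\pi$. Applying this to the face $\R_+x$, we get $\pi(y)\ne0$ for $y\in\X\setminus\{x\}$. Since $D_y^2q=D_xD_y^2p=0$, the element $\pi(y)$ has rank one. So it spans an extreme ray of $\pi(T)$, and its normalization $f_x(y)$ is well defined.

Let $y'\ne x$ lie on the line $x\vee y$. Since $x+y$ is in the relative interior of the corresponding face, $C(x+y)-y'\in\K$ for some $C>0$. Applying $\pi$ and using extremality gives $f_x(y')=f_x(y)$. Every line through $x$ contains a point at distance at least $\delta$ from $x$. So the image of $f_x$ equals $f_x(\{y\in\X\mid\norm{y-x}\ge\delta\})$, which is compact. The cone $\pi(\K)$ is generated by this compact set of elements of trace one. It is therefore closed and equal to $\pi(T)$, and $(ii)$ follows.

If $\G$ is a face of $\K/x$ with flat $B$, then $\K\cap\pi^{-1}(\G)$ is a face of $\K$ with flat $\{x\}\cup f_x^{-1}(B)$. Every face containing $x$ arises in this way, because its exposing functional factors through $\pi$. As $f_x$ is surjective, the map in $(iii)$ is an order isomorphism. Counting the steps in maximal chains gives the statement on ranks.
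\end{proof}

\subsection{Incidence}
We begin with degree three.

\begin{proposition}\label{prop:plane}
Suppose that $\K$ is fat and $r=3$. Then any two lines meet. Moreover, if two distinct lines are infinite, then all lines have the same dimension.
\end{proposition}
\begin{proof}
For $x\in\X$, the cone $\K/x$ has degree two, so $\X/x$ is a sphere of some dimension $m(x)\ge0$. For $0<\eta<\delta$, put
\[
Y_x=\{y\in\X\mid\norm{y-x}\ge\eta\}.
\]
The restriction $f_x:Y_x\to\X/x$ is surjective, and its fibers are the sets $\ell\cap Y_x$, where $\ell$ is a line through $x$. Each of them is a point or a proper closed spherical cap. By (T1),
\begin{equation}\label{eq:coh}
Y_x\text{ has the cohomology of a sphere of dimension }m(x).
\end{equation}

\emph{Case 1: $\X$ is disconnected.} If all lines are finite, then distinct points are at distance at least $\delta$, so $\X$ is finite. Then $m(x)=0$, and exactly two lines pass through $x$. So $\X$ has three points and the proposition holds.

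Otherwise, let $\ell$ be an infinite line and $x\in\ell$. Choose $y$ outside the connected component of $x$. The line $x\vee y$ is disconnected, so it equals $\{x,y\}$ and $\norm{x-y}\ge\delta$. The set $Y_x$ contains $y$ and a point of $\ell$, so it is disconnected. By \eqref{eq:coh}, $m(x)=0$. Hence $\ell$ and $\{x,y\}$ are the only lines through $x$, and $\X=\ell\cup\{y\}$. The lines are then $\ell$ and the pairs $\{y,u\}$ with $u\in\ell$. Any two of them meet, and only one is infinite.

\emph{Case 2: $\X$ is connected.} By Lemma~\ref{lem:manifold}, $\X$ is a compact connected manifold without boundary, of some dimension $n\ge1$. Take $\eta$ small. By (T2), (T3) and \eqref{eq:coh}, the Poincar\'e polynomial of $\X$ is
\[
1+t^{m(x)}+t^n .
\]
Poincar\'e duality forces $n=2m(x)$. So $m(x)=m\ge1$ does not depend on $x$.

Let $\ell$ be a line and let $x,y$ be distinct points of $\ell$. Small semialgebraic neighborhoods of $y$ in $\X$ have dimension $2m$, and $f_x$ maps them into a set of dimension $m$. By (T4), there are points $y_k\to y$ such that the lines $x\vee y_k$ have dimension at least $m$. Lemma~\ref{lem:limit} gives a sphere of dimension at least $m$ that contains $x$ and $y$ and lies in a line. That line is $\ell$, so $\dim\ell\ge m$.

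Now take any point $u\notin\ell$. The map $f_u$ is continuous and injective on $\ell$, with values in the $m$-sphere $\X/u$. By invariance of domain, $\dim\ell=m$ and $f_u(\ell)=\X/u$. In other words, every line through $u$ meets $\ell$. Since every line other than $\ell$ contains such a point $u$, the proof is complete.
\end{proof}

By Proposition~\ref{prop:hyp}$(v)$, this result applies inside every plane of a fat cone. We use it to show that fatness survives projection.

\begin{lemma}\label{lem:descend}
If $\K$ is fat, $r\ge3$ and $x\in\X$, then $\K/x$ is fat.
\end{lemma}
\begin{proof}
Suppose not. By Lemma~\ref{lem:proj} and compactness, there are planes $\Pi_k$ containing $x$ such that the sets $f_x(\Pi_k\setminus\{x\})$ converge to a single point of $\X/x$. Let $\ell$ be the corresponding line through $x$. By continuity of $f_x$, every cluster point of a sequence $u_k\in\Pi_k$ lies in $\ell$. That is,
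\begin{equation}\label{eq:collapse}
\max_{u\in\Pi_k}\dist(u,\ell)\to0 .
\end{equation}
Choose lines $\ell_k$ with $x\in\ell_k\subseteq\Pi_k$. By Lemma~\ref{lem:limit} and \eqref{eq:collapse}, we may assume that they converge to a sphere $S\subseteq\ell$ of positive radius, with $\dim S=\dim\ell_k$ for all $k$.

We claim that $S=\ell$. This is clear if $\ell$ has two points, so assume that $\ell$ is infinite. Take $u\in S\setminus\{x\}$ and $u_k\in\ell_k$ with $u_k\to u$. Fix $k$ so large that $u_k\neq x$ and $\norm{u_k-u}<\delta$. If $u_k\in\ell$, then $\ell_k=\ell$. If not, the plane $\ell\vee u_k$ contains the distinct infinite lines $\ell$ and $u\vee u_k$. It also contains $\ell_k=x\vee u_k$, so $\dim\ell_k=\dim\ell$ by Proposition~\ref{prop:plane}. In both cases $\dim S=\dim\ell$, which proves the claim.

Let $z_k$ expose the face generated by $\ell_k$, and let $y_k$ maximize $z_k$ over $\Pi_k$. Then $z_k(y_k)>0$. For each $v\in\ell_k$, the restriction of $z_k$ to the sphere $v\vee y_k\subseteq\Pi_k$ is a nonconstant affine function. Its minimum is at $v$ and its maximum is at $y_k$. So these two points are antipodal, and $\norm{y_k-v}\ge\delta$. Thus $\dist(y_k,\ell_k)\ge\delta$ for all $k$. Since $\ell_k\to\ell$, this contradicts \eqref{eq:collapse}.
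\end{proof}

\begin{proposition}\label{prop:meet}
If $\K$ is fat, then every line meets every flat of rank $r-1$.
\end{proposition}
\begin{proof}
We use induction on $r$. For $r=2$ the only line is $\X$, and the case $r=3$ is Proposition~\ref{prop:plane}. Let $r\ge4$, let $\ell$ be a line and let $A$ be a flat of rank $r-1$. Pick $x\in A$. We may assume that $x\notin\ell$, so that $\Pi=\ell\vee x$ is a plane.

Under Lemma~\ref{lem:proj}$(iii)$, $\Pi$ and $A$ correspond to a line and a flat of rank $r-2$ of $\K/x$. These meet, by Lemma~\ref{lem:descend} and the induction hypothesis. So $\Pi\cap A$ contains a line $\ell'$. By Proposition~\ref{prop:plane} applied to $\Pi$, the line $\ell$ meets $\ell'\subseteq A$.
\end{proof}

\subsection{Construction of automorphisms}\label{sec:aut}
The automorphisms below are modeled on the scalings of the Peirce spaces of a Jordan algebra. Maps of this kind are central to the work of Connes \cite{Co74} and of Alfsen and Shultz \cite{AS03}.

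\begin{proposition}\label{prop:homog}
If $\K$ is fat, then $\K$ is homogeneous.
\end{proposition}
\begin{proof}
Fix $u\in\ri\K$ and $x\in\X$, and let $T$, $N$, $\pi$ and $q$ be as in Lemma~\ref{lem:proj}. Let $s>0$ be the largest number with $g:=u-sx\in\K$. Then $g$ is on the boundary of $\K$, and subadditivity gives $\rank g=r-1$. Let $\G$ be the face with $g\in\ri\G$, and let $z$ expose $\G$. Since $u\notin\G$, we have $z(x)>0$.

We first show that $\E=N\oplus\spn\G$. By Proposition~\ref{prop:meet}, every line through $x$ meets $\G$. Hence $\pi(\G)=\pi(\K)$, and so $\E=N+\spn\G$. Next, $p$ vanishes on $\G$, so $q(g)=p(u)/s>0$. If $v$ is on the relative boundary of $\G$, then $\rank(v+x)\le r-1$, so $q(v)=p(v+x)=0$. If there were a nonzero $w\in N\cap\spn\G$, then $q$ would be constant on $g+\R w$. This is impossible, because $\G$ is pointed and so $g+\R w$ meets its relative boundary.

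Put $W=N\cap\ker z$. Since $x\in N$, we obtain
\[
\E=\R x\oplus W\oplus\spn\G .
\]
For $t>0$, let $Q_t$ be the linear map that acts on these summands as multiplication by $t^2$, $t$ and $1$, respectively.

Let $\F$ be a face of rank two that contains $x$. It contains a point $y\in\X\cap\G$. Let $W_\F$ be the orthogonal complement of $\{x,y\}$ in $\spn\F$ with respect to the Lorentzian form $(\tr v)^2-\norm v^2$. By \eqref{eq:lor}, there is a Euclidean norm $|\cdot|$ on $W_\F$ such that
\[
\F=\{\alpha x+w+\beta y\mid w\in W_\F,\ \alpha,\beta\ge0,\ \alpha\beta\ge|w|^2\}.
\]
For $w\in W_\F$ and every $\tau\in\R$, we therefore have
\[
x+\tau w+\tau^2|w|^2y\in\K,\qquad y+\tau w+\tau^2|w|^2x\in\K .
\]
Let $\tau$ tend to zero from both sides. The first inclusion gives $\pm w\in T$, and the second gives $z(w)=0$. So $W_\F\subseteq W$, and the description of $\F$ shows that $Q_t(\F)=\F$. Every point lies on a line through $x$, so these faces $\F$ generate $\K$. Hence $Q_t\in\Aut(\K)$.

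The curve $Q_tu=g+t^2sx$ has velocity $2sx$ at $t=1$. Since $x\in\X$ was arbitrary and $\X$ spans $\E$, the map $Q\mapsto Qu$ on $\Aut(\K)$ has surjective differential at the identity. So the orbit of every $u\in\ri\K$ is open. As $\ri\K$ is connected, it is a single orbit.
\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem~\ref{thm:rog}]
The cone is fat by Lemma~\ref{lem:fat}, and hence homogeneous by Proposition~\ref{prop:homog}. It has no tangential limit, so it is symmetric by Theorem~\ref{thm:hom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every face of a symmetric cone is the image of the cone under a projection that is orthogonal for the trace inner product \cite[Proposition~33]{Lou21}. Since all norms on $\E$ are equivalent, $(i)$ implies $(ii)$. By \cite[Proposition~9]{Lou21}, inequality \eqref{eq:am} holds with $\kappa=\norm{P_\F}$, so $(ii)$ implies $(iii)$. Item $(iii)$ gives $\omega_\K(\epsilon)=O(\epsilon)$, and hence $(iv)$. Finally, if $(iv)$ holds, then $\K$ has no tangential limit by Lemma~\ref{lem:tang}. So $(i)$ follows from Theorem~\ref{thm:hom} or Theorem~\ref{thm:rog}.
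\end{proof}

\begin{corollary}\label{cor:fat}
A ROG hyperbolicity cone is symmetric if and only if it is fat.
\end{corollary}
\begin{proof}
A symmetric cone has no tangential limit, by Theorem~\ref{thm:main} and Lemma~\ref{lem:tang}. The converse is Theorem~\ref{thm:rog}. Now apply Lemma~\ref{lem:fat}. (In degree one there are no lines, and the statement is trivial.)
\end{proof}

\section{Sharpness and examples}\label{sec:ex}
For a graph $G$ on $\{1,\dots,n\}$, let $\mathcal S_+(G)$ be the cone of matrices $X\in\PSD n$ with $X_{ij}=0$ whenever $i\ne j$ are not adjacent. It is ROG when $G$ is chordal \cite{AHMR88}. We consider
\[
\K_3=\{X\in\PSD3\mid X_{12}=0\},\qquad\K_5=\{X\in\PSD5\mid X_{12}=X_{13}=X_{23}=0\}.
\]
Both patterns are chordal, and both satisfy (V1)--(V3) with blocks of size one. So both cones are homogeneous and ROG. The cone $\K_3$ and its dual are Vinberg's classical five-dimensional examples of nonsymmetric homogeneous cones, see \cite[Example~3]{GI14}.

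\begin{proposition}[The square root is attained]\label{prop:sharp}
There is $c>0$ such that $c\sqrt\epsilon\le\omega_{\K_3}(\epsilon)\le\sqrt{6\epsilon}$ for all small $\epsilon>0$.
\end{proposition}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:main}. For the upper bound, let $\F$ be a proper face. Let $X\in\spn\F$ satisfy $\norm X\le1$ and $\dist(X,\K_3)\le\epsilon\le1$. If $\F$ is also a face of $\PSD3$, then $\dist(X,\F)=\dist(X,\PSD3)\le\epsilon$.

Otherwise, the matrices in $\ri\F$ have a two-dimensional range $U$. The face $\F$ is then the section of a copy of $\PSD2$ by a two-dimensional subspace through an interior point. So $\F$ is generated by $aa^\top$ and $bb^\top$, where the unit vectors $a,b$ span $U$. Write $X=\alpha aa^\top+\beta bb^\top$. If $X\notin\F$, we may assume that $\beta<0$.

Complete $a$ to an orthonormal basis $(a,a')$ of $U$, and let $(\xi_{ij})$ be the $2\times2$ matrix of $X$ in this basis. Then $\xi_{22}=\beta\langle b,a'\rangle^2\le0$. Since $X+\epsilon I\succeq0$, we have $\xi_{11},\xi_{22}\ge-\epsilon$ and
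\[
\xi_{12}^2\le(\xi_{11}+\epsilon)(\xi_{22}+\epsilon)\le2\epsilon .
\]
Therefore $\dist(X,\F)^2\le\dist(X,\R_+aa^\top)^2\le\epsilon^2+4\epsilon+\epsilon^2\le6\epsilon$.
\end{proof}

\begin{corollary}\label{cor:sparse}
Let $G$ be any graph. Then $\mathcal S_+(G)$ has a universal constant if and only if $G$ is a disjoint union of cliques.
\end{corollary}
\begin{proof}
If $G$ is a disjoint union of cliques, then $\mathcal S_+(G)$ is symmetric. Otherwise, $G$ has an induced path on three vertices, so $\mathcal S_+(G)$ has a face isometric to $\K_3$. We conclude by \eqref{eq:mono} and Proposition~\ref{prop:sharp}.
\end{proof}

Other cones in the two classes behave much worse than $\K_3$.

\begin{proposition}[No uniform error bound]\label{prop:none}
We have $\omega_{\K_5}(\epsilon)\ge1/3$ for every $\epsilon>0$.
\end{proposition}
\begin{proof}
Let $e_1,\dots,e_5$ be the standard basis of $\R^5$. For $s>0$, put
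\[
u_1=se_1+e_4,\qquad u_2=se_2+e_5,\qquad u_3=se_3+e_4+e_5 .
\]
Let $\F_s$ be the face of $\K_5$ formed by the matrices with range in $\spn\{u_1,u_2,u_3\}$. For $i,j\le3$, the $(i,j)$ entry of $\sum_{k,l}\gamma_{kl}u_ku_l^\top$ is $s^2\gamma_{ij}$. So $\F_s$ is generated by the three matrices $u_iu_i^\top$, and the $(4,5)$ entry is nonnegative on $\F_s$.

The matrix $X_s=\frac13(2u_1u_1^\top+2u_2u_2^\top-u_3u_3^\top)$ lies in $\spn\F_s$, and its $(4,5)$ entry is $-1/3$. Hence $\dist(X_s,\F_s)\ge1/3$. As $s\downarrow0$, $X_s$ converges to $\frac13(e_4-e_5)(e_4-e_5)^\top$, which belongs to $\K_5$ and has norm $2/3$.
\end{proof}

Finally, let $\mathcal D^n$ be the doubly nonnegative cone, which consists of the matrices in $\PSD n$ with nonnegative entries. Error bounds for it were obtained in \cite{Lou21}, and it is amenable by \cite{LRS22}.

\begin{proposition}\label{prop:dnn}
The cone $\mathcal D^n$ has a universal constant if $n\le2$. If $n\ge3$, then $\omega_{\mathcal D^n}(\epsilon)\ge1/3$ for every $\epsilon>0$.
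\end{proposition}
\begin{proof}
For $n\le2$, a proper face is either a face of $\PSD n$ or the cone of nonnegative diagonal matrices. In both cases $\dist(X,\F)=\dist(X,\PSD n)\le\dist(X,\mathcal D^n)$ on $\spn\F$.

For the second statement it suffices, by \eqref{eq:mono}, to take $n=3$. For $s>0$, let $v=(1,s,-s)$ and $\F_s=\{X\in\mathcal D^3\mid Xv=0\}$. This face contains $uu^\top$ for $u=(0,1,1)$, $(s,0,1)$ and $(s,1,2)$. Its span is therefore the whole three-dimensional space of symmetric matrices with $Xv=0$. In particular, it contains $X_s=\frac34ww^\top$, where $w=(-s,1,0)$.

On $\F_s$ we have $X_{23}-X_{22}=X_{12}/s\ge0$, while this difference equals $-3/4$ at $X_s$. So $\dist(X_s,\F_s)\ge3/8$. As $s\downarrow0$, $X_s$ converges to $\frac34e_2e_2^\top\in\mathcal D^3$, which has norm $3/4$.
\end{proof}

\section{Conclusion and open problems}\label{sec:conc}
Amenability extends from symmetric cones to all hyperbolicity cones. The uniformity over faces in \cite[Proposition~33]{Lou21}, however, extends to no other homogeneous cone and to no other ROG hyperbolicity cone, even with a larger constant or with any exponent above $1/2$. We close with three questions.
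\begin{enumerate}
\item For which homogeneous or ROG cones does $\omega_\K(\epsilon)$ tend to zero? The cones $\K_3$ and $\K_5$ show that both behaviors occur among the nonsymmetric ones.
\item When it does tend to zero, which rates other than $\epsilon$ and $\sqrt\epsilon$ occur in these classes?
\item Does every hyperbolicity cone without a universal constant satisfy $\omega_\K(\epsilon)\ge c\sqrt\epsilon$ for some $c>0$ and all small $\epsilon$?
\end{enumerate}

\end{document}
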